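\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\title{On Learning a Graph from the Return Times\\ of an Edge-Reinforced Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The initial weights of an edge-reinforced random walk (ERRW) can be estimated when the graph is known and whole trajectories are recorded~\cite{da}. We show that, for generic weights, one needs neither the graph nor the trajectories. On a finite graph without leaves, the distribution of the first return time to the starting vertex determines the graph and all its initial weights, up to isomorphism, among all weighted graphs with no more edges. On a general finite graph, the sequence of return times does the same up to explicit local moves involving leaves. Both statements are false without reinforcement. The proof continues the return probabilities to complex weights, where vertices appear as poles and edges as zeros of double residues. It yields an estimator that recovers the graph exactly, and the weights at the parametric rate, from one integer per trajectory.
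\end{abstract}

\section{Introduction}

Suppose a simple random walk runs on an unknown graph, and an observer at the starting vertex writes down the times at which it comes back. Benjamini, Kozma, Lov\'asz, Romik and Tardos~\cite{bklrt} studied what this observer can learn. Some eigenvalues can be recovered, but the graph cannot: an expander and a graph with a cut vertex may produce identically distributed records. Generic conductances do not help. On $n$ vertices the law of the record is described by $2n$ numbers, while there may be $\binom n2$ conductances.

Reinforced walks model movement with memory, such as that of a user who tends to follow familiar links. Ding and Anantharam~\cite{da} showed how to estimate the initial weights of an edge-reinforced random walk (ERRW) from independent trajectories, each observed step by step on a known graph. In their browsing model, our observer would have no map of the site and no log of the pages visited, and would see only the length of each session. We ask:

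\begin{center}
\fbox{\parbox{0.88\textwidth}{\emph{Can the graph and the initial weights of an edge-reinforced random walk be learned from its return times alone?}}}
\end{center}

A \emph{network} $(G,o,A)$ consists of a finite connected simple graph $G=(V,E)$ with at least one edge, a root $o\in V$, and initial weights $A\in(0,\infty)^E$. The ERRW starts at $X_0=o$. If $L_t^e$ is $A_e$ plus the number of crossings of $e$ up to time $t$, then
\[
\P(X_{t+1}=v\mid X_0,\dots,X_t)=\frac{L_t^{\{X_t,v\}}}{\sum_{u\sim X_t}L_t^{\{X_t,u\}}},\qquad v\sim X_t .
\]
The successive returns to $o$ occur at times $\tau_1<\tau_2<\cdots$, and we write $\tau=\tau_1$.

\subsection{ERRW as a mixture, and earlier work}

On a finite graph there are random positive conductances $W$ such that the ERRW has the law of the Markov chain with transition probabilities $W_{uv}/W_u$, averaged over $W$~\cite{kr,mor}. Here and below, a vertex subscript denotes the sum over incident edges, so $W_u=\sum_{v\sim u}W_{uv}$. Thus the law of $\tau$ is a continuous mixture of Markov return laws, and the parameter count above no longer applies. Three lines of work are close to our question.

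\begin{enumerate}
\item \emph{Inference for ERRW.} The estimator of~\cite{da} uses moments of $W$ that are rational in $A$. It finds the vertex sums $A_v$ from their denominators, and then the edge weights from the numerators $A_e(A_e+1)$. We borrow this order of recovery, although we cannot observe any individual vertex or edge away from the root. Divergences between laws of fully observed trajectories are studied in~\cite{da2}.
\item \emph{Return times and partial observation.} The tail of $\tau$ for ERRW on $\ZZ$ and $\ZZ^d$ is studied in~\cite{bdkv}. For simple random walk, reconstruction of a graph from random vertex colours seen along the path is treated in~\cite{col}. We know of no earlier result on recovering a graph from reinforced return times.
\item \emph{Generic reconstruction.} Gutkin and Smilansky~\cite{gs} recover a metric graph with rationally independent lengths from its spectrum. Gortler, Theran and Thurston~\cite{gtt} recover generic frameworks from unlabeled edge lengths. As in the latter work, we turn a coincidence at one generic point into an algebraic identity and then classify linear symmetries. Our main difficulty is to show that the relation between the two weight vectors is affine at all.
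\end{enumerate}

\subsection{The reconstruction problem of interest}

We observe $K$ independent copies of $\tau$ and want to recover $(G,o,A)$ up to isomorphism. The size of $G$ is unknown. Call $A$ \emph{generic} if its entries are algebraically independent over $\QQ$. This holds almost surely when $A$ is drawn from any distribution with a density.

A vertex other than the root is a \emph{leaf} if it has degree one, and is \emph{inner} otherwise. An edge is \emph{inner} if both its endpoints are. A rooted graph is \emph{reduced} if it has at least two edges and no two leaves share a neighbor. It is \emph{admissible} if, in addition, no leaf is within distance two of the root. Every graph without leaves is admissible.

Our main result, Theorem~\ref{thm:main}, has the following special case.
\begin{quote}
\emph{If $G$ has no leaves and $A$ is generic, then every network with at most $|E|$ edges and the same law of $\tau$ is isomorphic to $(G,o,A)$.}
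\end{quote}
Leaves give rise to a hidden symmetry of the weights, which we call a flip. For generic weights, the law of $\tau$ determines an admissible network up to flips, and the law of $(\tau_1,\tau_2,\dots)$ does so for every reduced network. Section~\ref{sec:sample} gives an estimator for leafless graphs that needs $O(\epsilon^{-2}\log(2/\delta))$ samples. The constant depends on the network, and we show that it cannot be polynomial in the size of the graph. Our positive results do not cover constant weights, which are not generic.

\section{Learning a network from its return times}

We write $a=(a_e)_{e\in E}$ for a variable weight vector, and $(x)_m=x(x+1)\cdots(x+m-1)$. A path from $o$ to $o$ that crosses each edge $e$ exactly $m_e$ times and departs from each vertex $v$ exactly $n_v$ times has probability
\begin{equation}\label{eq:path}
\frac{\prod_{e\in E}(a_e)_{m_e}}{\prod_{i=0}^{n_o-1}(a_o+2i)\,\prod_{v\ne o}\prod_{i=0}^{n_v-1}(a_v+1+2i)} .
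\end{equation}
This well-known formula~\cite{kr} follows by multiplying the transition probabilities. Hence $p_t(a):=\P(\tau=t)$ is a rational function of $a$ over $\QQ$, and so is every $\P(\tau_1=t_1,\dots,\tau_n=t_n)$.

\subsection{What return times cannot determine}\label{sec:obstruct}

For a Markov chain with conductances $w$, the sequence $\P(X_t=o)$ determines the law of the return times. It satisfies a linear recurrence of order $|V|$, so it is determined by its first $2|V|$ terms, which are rational in $w$. If $|E|>2|V|+1$, a generic $w$ therefore lies on a curve of non-proportional conductances with the same return law.

Some ambiguities survive reinforcement. On a single edge $\tau=2$, whatever the weight. Leaves with a common neighbor can be merged by adding their weights, so the restriction to reduced graphs loses nothing. Gluing two copies of a network at the root preserves the law of $\tau$, as noted for simple random walk in~\cite{bklrt}. Thus neither genericity nor the restriction on the competing network can simply be dropped from the statement above.

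There is one more ambiguity. Let $z\ne o$ have exactly two neighbors $u_1,u_2$, each adjacent to a leaf. Write $x_i=a_{zu_i}$, and let $b_i$ be the weight of the leaf edge at $u_i$. The \emph{flip at $z$} is the linear involution
\[
(x_1,x_2,b_1,b_2)\longmapsto(x_2,\ x_1,\ b_1+x_1-x_2,\ b_2+x_2-x_1).
\]
On a reduced graph, flips at different vertices commute. Two networks are \emph{equivalent} if, after a root-preserving isomorphism, their weights differ by a product of flips. Only finitely many weight vectors on a reduced graph are equivalent to a given one.

\begin{lem}[Flip invariance]\label{lem:flip}
Each rational function $\P(\tau_1=t_1,\dots,\tau_n=t_n)$ is invariant under flips.
\end{lem}

\begin{proof}
Every visit to $z$ or to one of the two leaves is a two-step detour, either a \emph{crossing} between $u_1$ and $u_2$ or a \emph{loop} at some $u_i$. Group together the paths that differ only in whether each loop goes to $z$ or to the leaf. They have the same return times. In the sum of \eqref{eq:path} over such a group, the factors belonging to the four edges, to $z$ and to the two leaves add up to a quantity $f(m,s_1,s_2)$, where $m$ counts crossings and $s_i$ counts loops at $u_i$. The other factors are unchanged by the flip, because $a_{u_1}$ and $a_{u_2}$ are.

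If the current weights are $\bar x_i,\bar b_i$, one more crossing and one more loop at $u_1$ contribute respectively
\[
\frac{\bar x_1\bar x_2}{\bar x_1+\bar x_2+1}\qquad\text{and}\qquad\frac{\bar x_1(\bar x_1+1)}{\bar x_1+\bar x_2+1}+\bar b_1 .
\]
These add up to $\bar x_1+\bar b_1=x_1+b_1+m+2s_1$. Therefore
\[
f(m,s_1+1,s_2)=(x_1+b_1+m+2s_1)f(m,s_1,s_2)-f(m+1,s_1,s_2),
\]
and similarly for $s_2$. Also $f(m,0,0)=(x_1)_m(x_2)_m/\prod_{i<m}(x_1+x_2+1+2i)$. So $f$ depends only on the unordered pair $\{x_1,x_2\}$ and on $x_1+b_1$ and $x_2+b_2$, all of which the flip preserves.
\end{proof}

\subsection{Return probabilities at complex weights}

In this subsection the rooted graph is arbitrary and $a\in\CC^E$. Let $d(v)$ be the distance from $o$ to $v$, and put
\[
\ell_{v,k}=a_v+1+2k,\qquad H_{v,k}=\{\ell_{v,k}=0\},\qquad t(v,k)=2d(v)+2k\qquad(k\ge0).
\]
In \eqref{eq:path}, the denominator at a leaf cancels against the numerator of its edge. So $p_t$ has at most simple poles, and only along $\{a_o=0\}$ and the hyperplanes $H_{v,k}$ with $v$ inner.

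We use three linear facts without further comment. The forms $a_z$, $z\ne o$, are linearly independent. The form $a_o$ is not in the span of the forms of one or two inner vertices. For an inner edge $uv$, the forms $a_u,a_v,a_{uv}$ are independent. The first two facts hold because a nontrivial relation $\sum_z\lambda_za_z=0$ alternates in sign along edges, so it involves every vertex and forces $G$ to be bipartite. The third holds because each of $u,v$ has another edge.

\subsubsection{Poles at the vertices}

An excursion from $o$ that visits $v$ at least $k+1$ times has length at least $t(v,k)$. Call it \emph{tight} if equality holds. A tight excursion consists of a geodesic from $o$ to $v$, then $k$ round trips from $v$ to neighbors other than $o$, then a geodesic back to $o$. Define
\[
g_v(w)=\sum_{\pi}\frac{\prod_{e\in\pi}w_e}{\prod_{z\in\pi\setminus\{o,v\}}w_z},\qquad h_v(w)=\sum_{u\sim v,\ u\ne o}\frac{w_{uv}^2}{w_u},
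\]
where $\pi$ runs over the geodesics from $o$ to $v$.

\begin{lem}[Earliest pole]\label{lem:pole}
Let $v$ be inner and $k\ge0$. The least $t$ for which $p_t$ has a pole along $H_{v,k}$ is $t(v,k)$. For $a\in H_{v,k}$, general $w$ with $w_v=0$, and $s\to\infty$,
\begin{equation}\label{eq:lead}
(-2)^kk!\,\big(\ell_{v,k}\,p_{t(v,k)}\big)(a+sw)=\frac{g_v(w)^2h_v(w)^k}{w_o}\,s^{k+1}+O(s^k).
\end{equation}
Neither $g_v$ nor $h_v$ vanishes identically on $\{w_v=0\}$.
\end{lem}

\begin{proof}
The factor $\ell_{v,k}$ occurs in \eqref{eq:path} only if $n_v\ge k+1$. So there is no pole before time $t(v,k)$, and at that time only tight excursions contribute to the residue. On $H_{v,k}$ we have $\prod_{i<k}\ell_{v,i}=(-2)^kk!$. Taking the leading term of every other factor and summing over tight excursions gives \eqref{eq:lead}. It remains to prove the last assertion.

Suppose $v$ has an inner neighbor $u$. Choose a real $w$ with $w_u=w_v=0$, $w_{uv}<0$, and all other coordinates positive. As we approach this point within $\{w_v=0\}$, exactly one term of $h_v$ is unbounded, so $h_v\not\equiv0$. If $v$ has no inner neighbor, it is adjacent to the root and to leaves, and $h_v=-w_{ov}\not\equiv0$ on $\{w_v=0\}$.

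If $d(v)=1$, then $g_v=w_{ov}\not\equiv0$. Otherwise take $u$ above to precede $v$ on a geodesic. Near the chosen point, $g_v$ equals $g_uw_{uv}/w_u$ plus bounded terms, and $g_u>0$. So $g_v\not\equiv0$.
\end{proof}

\subsubsection{Double residues at the edges}

Fix distinct inner vertices $u,v$ and an integer $r\ge1$. For $j\ge2$ and $k=j+r$, put
\[
Y_r=\{a_u-a_v=2r\},\qquad Z_j=H_{u,j}\cap H_{v,k}\subset Y_r ,
\]
and define the normalized double residue
\[
D_j=(-2)^{j+k}\,j!\,k!\,\big(\ell_{u,j}\,\ell_{v,k}\,p_{t(v,k)}\big)\big|_{Z_j}.
\]

\begin{lem}[Double residue]\label{lem:double}
\begin{enumerate}
\item[(a)] If $u\not\sim v$, then $D_j=0$.
\item[(b)] If $u\sim v$, then $D_j=(a_{uv})_{2j}\,R_r$ on $Z_j$, where $R_r$ is a ratio of two polynomials that do not depend on $j$ and have degree $O(r)$. The denominator does not vanish identically on any $Z_j$.
\item[(c)] If $u\sim v$ and $d(v)\le d(u)$, then $D_j\not\equiv0$.
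\end{enumerate}
\end{lem}

\begin{proof}
Only tight excursions with $n_u\ge j+1$ contribute. If $u\not\sim v$, a tight excursion visits $u$ at most twice. This proves (a).

Let $u\sim v$. The \emph{type} of a tight excursion consists of its two geodesics and the ordered list of the round trips that do not go to $u$. Let $s$ be the length of this list. Let $\chi\in\{0,1,2\}$ count the geodesics that contain $u$; these also contain the edge $uv$. Then
\[
n_u=j+1+(r-s+\chi-1),\qquad m_{uv}=2j+\big(2(r-s)+\chi\big).
\]
The type contributes when $s\le r+\chi-1$, and then $2(r-s)+\chi\ge0$. So the contributing types form a finite set that does not depend on $j$. A type comprises $\binom ks$ excursions of equal probability, and its contribution to $D_j$ is
\[
(a_{uv})_{2j}\cdot\binom ks\,\frac{(a_{uv}+2j)_{2(r-s)+\chi}}{2^{\,r-s+\chi-1}\,(r-s+\chi-1)!}\cdot\frac{\prod_{e\ne uv}(a_e)_{m_e}}{a_o\prod_{z\ne o,u,v}\prod_{i<n_z}\ell_{z,i}} .
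\]
The counts in the last fraction depend only on the type and are $O(r)$. In everything after $(a_{uv})_{2j}$, substitute $j=-(a_u+1)/2$ and $k=-(a_v+1)/2$. Summing over types, with common denominator $a_o\prod_{z\ne o,u,v}\prod_{i\le r+2}\ell_{z,i}$, proves (b).

For (c), note that $\chi=0$, so $m_{uv}$ is even. Take a real point of $Z_j$ with $a_{uv}<-2k-1$ and all other coordinates positive. Every contribution is positive there, and the types with $s=0$ do contribute.
\end{proof}

\subsection{Two algebraic tools}

Call $A\in(0,\infty)^E$ and $A'\in(0,\infty)^{E'}$ \emph{linked} if both are generic and the fields $\QQ(A)$ and $\QQ(A')$ have the same algebraic closure in $\CC$. This forces $|E|=|E'|$.

\begin{lem}[Algebraic correspondence]\label{lem:corr}
Let $A,A'$ be linked. There are a nonzero polynomial $\Delta$ and a smooth irreducible variety $\Gamma\subset\CC^E\times\CC^{E'}$ with the following properties. The first projection is a finite unramified covering of $\Omega=\{\Delta\ne0\}$. The second projection is locally biholomorphic. A polynomial over $\QQ$ vanishes at $(A,A')$ if and only if it vanishes on $\Gamma$.
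\end{lem}

\begin{proof}
The smallest variety over $\overline\QQ$ containing $(A,A')$ is irreducible and has dimension $|E|$. Both projections are dominant, by genericity. In characteristic zero they are therefore finite and unramified over dense open sets. Choose $\Delta$ to vanish on the first projection of all the exceptional sets and wherever the first projection fails to be a finite covering, and keep the part of the variety above $\Omega$.
\end{proof}

Thus $a'$ is a finitely-valued algebraic function of $a\in\Omega$, and each local branch is biholomorphic. Since $\Gamma$ is irreducible, a regular function or differential form that vanishes on infinitely many hypersurfaces of $\Gamma$ vanishes identically. The second tool is a classical argument from the theory of Hilbert irreducibility.

\begin{lem}[Integer values]\label{lem:int}
Let $f$ be a branch of an algebraic function, analytic on a half-line $[n_0,\infty)$. If $f(n)\in\ZZ$ and $f(n)=O(n)$ for large integers $n$, then $f$ is affine with integer coefficients.
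\end{lem}

\begin{proof}
The Puiseux expansion of $f$ at infinity has leading exponent at most one, so $f''\to0$. The second differences of $f(n)$ are integers tending to zero, so they eventually vanish. Hence $f$ agrees at all large integers with an affine function with integer coefficients. A nonzero algebraic function has only finitely many zeros.
\end{proof}

\subsection{The reconstruction theorem}

We now compare two networks, marking the objects of the second with primes. In Steps 1--4 we assume that $A,A'$ are linked and that $\tau$ has the same law in both. By Lemma~\ref{lem:corr},
\begin{equation}\label{eq:same}
p_t(a)=p'_t(a')\quad\text{on }\Gamma,\text{ for all }t .
\end{equation}
Step 5 removes the assumption that the weights are linked.

\medskip\noindent\textbf{Step 1. Matching the inner vertices.}

Let $v$ be an inner vertex of $G$. For large $k$ the hyperplane $H_{v,k}$ meets $\Omega$. By \eqref{eq:same} and Lemma~\ref{lem:pole}, a branch maps an open piece of it into a polar hyperplane of $G'$ at which the pole first appears at time $t(v,k)$. This hyperplane is either $\{a'_{o'}=0\}$ or some $H'_{v',k'}$ with $t'(v',k')=t(v,k)$. On $H_{v,k}$ we have $a_v-2d(v)=-1-t(v,k)$. Hence one of the finitely many functions
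\[
a'_{o'},\qquad \big(a'_{v'}-2d'(v')\big)-\big(a_v-2d(v)\big)
\]
vanishes on infinitely many hypersurfaces of $\Gamma$, and so on all of $\Gamma$. It is not $a'_{o'}$, which is positive at $A'$.

The vertex $v'$ so obtained is unique, since $A'$ is generic. By symmetry, $v\mapsto v'$ is a bijection between the inner vertices. We use it to identify them, and we identify the roots. Then
\begin{equation}\label{eq:vertex}
a'_v=a_v+2\kappa_v\ \text{ on }\Gamma,\qquad\kappa_v=d'(v)-d(v).
\end{equation}
In particular $\ell_{v,k}=\ell'_{v,k-\kappa_v}$ and $t(v,k)=t'(v,k-\kappa_v)$ for large $k$.

\medskip\noindent\textbf{Step 2. Matching the inner edges.}

We claim that $G$ and $G'$ have the same inner edges, and that each inner edge $uv$ satisfies
\begin{equation}\label{eq:edge}
a'_{uv}=\sigma_{uv}a_{uv}+\alpha_{uv}a_u+\alpha_{vu}a_v+\gamma_{uv}\quad\text{on }\Gamma,
\end{equation}
where
\begin{equation}\label{eq:coef}
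\sigma_{uv}=\pm1,\qquad\alpha_{uv},\alpha_{vu}\in\tfrac12\ZZ,\qquad\alpha_{uv}+\alpha_{vu}=\tfrac12(1-\sigma_{uv}),\qquad\gamma_{uv}\in\ZZ .
\end{equation}

Label an inner edge of $G$ so that $d(v)\le d(u)$. Take $r$ large, so that $Y_r$ meets $\Omega$ and $r'=r+\kappa_u-\kappa_v\ge1$. Put $j'=j-\kappa_u$. By \eqref{eq:vertex}, every branch maps $Y_r$ and $Z_j$ locally biholomorphically to $Y'_{r'}$ and $Z'_{j'}$. For large $j$ the set $Z_j$ meets $\Omega$, and \eqref{eq:same} gives $D_j=D'_{j'}$ there. Parts (c) and (a) of Lemma~\ref{lem:double} show that $u\sim v$ in $G'$. By symmetry the inner edges coincide.

Write $x=a_{uv}$ and $y=a'_{uv}$. For large $j$, part (b) gives
\[
(x)_{2j}\,R_r(a)=(y)_{2j'}\,R'_{r'}(a')\qquad\text{above }Z_j ,
\]
and neither side vanishes identically. Call a point of $\Gamma$ above $Y_r$ \emph{good} if the numerators and denominators of $R_r$ and $R'_{r'}$ are nonzero there. There is a dense Zariski open set $\Omega_r\subset Y_r\cap\Omega$ above which all points are good. With $J_j=\{0,-1,\dots,1-2j\}$, we obtain
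\begin{equation}\label{eq:zeros}
x\in J_j\iff y\in J_{j'}\qquad\text{at good points above }Z_j,\text{ for large }j .
\end{equation}
Let $\Gamma_r$ be any connected component of the part of $\Gamma$ above $Y_r$. It is irreducible and covers $Y_r\cap\Omega$.

\smallskip\emph{(i) On $\Gamma_r$, $y$ is an affine function of $a$.}
Take $a^0\in\Omega_r$ with $a^0_u$ an odd integer and $a^0_{uv}$ an integer. Take a direction $w$ with $w_u=w_v=-2i_1$ and $w_{uv}=-i_2$, for integers $0<i_2<2i_1$. For every large integer $n$, the point $a^0+nw$ lies in $\Omega_r\cap Z_j$ with $j=i_1n+O(1)$, and it has $x\in J_j$. By \eqref{eq:zeros}, every branch of $y$ takes an integer value of size $O(n)$ there. By Lemma~\ref{lem:int} and analytic continuation, every branch of $y$ is affine along this line.

The allowed directions are Zariski dense in $\{w_u=w_v\}$. So the Hessian of every branch of $y$ along $Y_r$ vanishes at $a^0$. The allowed points $a^0$ are Zariski dense in $Y_r$, so the Hessian vanishes on $\Gamma_r$. This proves (i).

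\smallskip\emph{(ii) For some sign $\sigma$, the function
\[
\varphi_\sigma=y-\sigma x-\tfrac12(1-\sigma)a_u
\]
is constant on $\Gamma_r$, and its value is an integer of size $O(r)$.}

Near one of the points $a^0+nw$ above, \eqref{eq:zeros} shows that $y$ is integer-valued, hence constant, when $x$ and $a_u$ are held fixed. By (i), $y=\sigma x+\beta a_u+\gamma$ on $\Gamma_r$ for some constants. We have $\sigma\ne0$, because $y$ is not constant on $Z'_{j'}$.

Fix a large $j$. The slices $\{x=\text{const}\}$ of $Z_j$ now correspond to the slices $\{y=\text{const}\}$ of $Z'_{j'}$. A slice has a good point of $\Gamma_r$ above it unless $\Delta$, or one of the four numerators and denominators, vanishes identically on the slice or on its counterpart. These polynomials are nonzero on $Z_j$ or $Z'_{j'}$ respectively, and have degree $O(r)$. So there are only $O(r)$ such slices, with a constant independent of $j$, $r$ and $\Gamma_r$. Thus the map
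\[
x\longmapsto\sigma x+\big(\gamma-\beta(2j+1)\big)
\]
is a bijection from $J_j$ to $J_{j'}$ after $O(r)$ elements are removed from each.

For large $j$ this map and its inverse each send some two consecutive integers to integers. Hence $\sigma=\pm1$, and the offset $\gamma-\beta(2j+1)$ is an integer. If $\sigma=1$, the offset must be $O(r)$. If $\sigma=-1$, it must be $-2j+O(r)$. Letting $j\to\infty$ gives $\beta=(1-\sigma)/2$, $\gamma\in\ZZ$ and $\gamma=O(r)$.

\smallskip\emph{(iii) Varying $r$.}
Put $\zeta=(a_u-a_v)/2$. By (ii), the form $d\varphi_\sigma\wedge d\zeta$ vanishes at all points of $\Gamma_r$. One sign occurs for infinitely many $r$, and for that sign the form vanishes on $\Gamma$. So $\varphi_\sigma$ is locally a function of $\zeta$. The other sign then never occurs in (ii), since $\varphi_1-\varphi_{-1}=a_u-2x$ is not constant on $Y_r$.

Take a line that meets $\Omega$ and is parametrized by $\zeta$. Along it, a branch of $\varphi_\sigma$ is an integer of size $O(r)$ at each large integer $\zeta=r$. Lemma~\ref{lem:int} gives $\varphi_\sigma=\mu\zeta+\gamma_{uv}$ along the line, with $\mu,\gamma_{uv}\in\ZZ$. Since $\varphi_\sigma$ is locally a function of $\zeta$, this holds on an open subset of $\Gamma$, and hence everywhere. This proves \eqref{eq:edge} and \eqref{eq:coef}.

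\medskip\noindent\textbf{Step 3. If $G$ is admissible, the networks are equivalent.}

Call the $a_v$ for inner vertices and the $a_e$ for inner edges the \emph{core forms}. They span all linear forms on $\CC^E$ exactly when every edge has an inner endpoint and every inner vertex meets at most one non-inner edge. This is the same as admissibility. By \eqref{eq:vertex} and \eqref{eq:edge}, $a$ is therefore an affine function of the core forms of $a'$. Since $|E|=|E'|$ and $A$ is generic, $G'$ is admissible too, and $a'=Ma+\xi$ for an invertible rational matrix $M$ and a rational vector $\xi$. So \eqref{eq:same} becomes an identity of rational functions,
\begin{equation}\label{eq:affine}
p_t(a)=p'_t(Ma+\xi).
\end{equation}

The image of $H_{v,0}$ is $\{a'_v+1-2\kappa_v=0\}$. It must be a polar hyperplane of $G'$, so $\kappa_v\le0$. By symmetry $\kappa_v=0$. Thus $d'(v)=d(v)$, and the roots have the same neighbors.

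Write $w'=Mw$, so that $w'_v=w_v$ for inner $v$. Let $b_v$ be the coordinate of $w$ on the leaf edge at $v$, and let $c_v=w_{ov}$. Each is zero if the edge is absent. Define $b'_v,c'_v$ in the same way from $w'$. Comparing \eqref{eq:lead} for the two graphs, with $k=0$ and $k=1$, gives
\begin{equation}\label{eq:gh}
g_v(w)^2/w_o=g'_v(w')^2/w'_o,\qquad h_v(w)=h'_v(w')\qquad\text{on }\{w_v=0\}.
\end{equation}
If $d(v)=1$, the first identity reads $c_v^2w'_o\equiv(c'_v)^2w_o$ modulo $w_v$. By unique factorization there is a constant $\theta_v$ with
\begin{equation}\label{eq:root}
c'_v\equiv\theta_vc_v,\qquad w'_o\equiv\theta_v^2w_o\pmod{w_v}.
\end{equation}
If $d(v)\ge2$, then $c_v=c'_v=0$, and we set $\theta_v=1$.

Now insert the linear part of \eqref{eq:edge} into $h'_v=h_v$ and into $w'_v=w_v$. Modulo $w_v$, with sums over the inner neighbors $u$ of $v$,
\begin{align*}
\textstyle\sum_u\big(2\sigma_{uv}\alpha_{uv}w_{uv}+\alpha_{uv}^2w_u\big)+b'_v-b_v&\equiv0,\\
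\textstyle\sum_u\big((\sigma_{uv}-1)w_{uv}+\alpha_{uv}w_u\big)+b'_v-b_v+(\theta_v-1)c_v&\equiv0 .
\end{align*}
Subtracting, we find a constant $\lambda_v$ such that
\begin{equation}\label{eq:local}
\sum_u\Big[(2\sigma_{uv}\alpha_{uv}+1-\sigma_{uv})\,w_{uv}+(\alpha_{uv}^2-\alpha_{uv})\,w_u\Big]+(1-\theta_v)c_v=\lambda_vw_v .
\end{equation}

Each $u$ in the sum has an edge $uz$ with $z\ne v$. The coefficient of $w_{uz}$ on the left is $\alpha_{uv}^2-\alpha_{uv}$, plus $\alpha_{zv}^2-\alpha_{zv}$ if $z$ is also an inner neighbor of $v$. It must vanish. For $\alpha\in\frac12\ZZ$, the number $\alpha^2-\alpha$ is $-\frac14$, $0$, or at least $\frac34$. Hence $\alpha_{uv}\in\{0,1\}$, and likewise $\alpha_{vu}\in\{0,1\}$. By \eqref{eq:coef}, only three cases remain:
\[
w'_{uv}=w_{uv},\qquad w'_{uv}=w_u-w_{uv},\qquad w'_{uv}=w_v-w_{uv}.
\]
In the last case we say that the edge is \emph{reflected at $v$}. The coefficient of $w_{uv}$ on the left of \eqref{eq:local} is $0$, $0$ and $2$ in the three cases, and it equals $\lambda_v$.

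In an admissible graph every inner vertex has an inner neighbor, so $\lambda_v\in\{0,2\}$. Let $F=\{v:\lambda_v=2\}$. All inner edges at $v\in F$ are reflected at $v$, and inner edges not meeting $F$ are unchanged. In particular, no two vertices of $F$ are adjacent. The coefficient of $b_v$ in \eqref{eq:local} shows that $v\in F$ has no leaf in $G$. Being reflected at $v$ is symmetric in the two graphs, so $v$ has no leaf in $G'$ either. For an inner vertex $u\notin F$, the equation $w'_u=w_u$ reads
\begin{equation}\label{eq:sum}
\sum_{v\in F,\ v\sim u}(w_v-2w_{uv})+(b'_u-b_u)+(c'_u-c_u)=0 .
\end{equation}

We next show that $F$ contains no neighbor of the root. Let $u\notin F$ be a neighbor of the root. Then $b_u=b'_u=0$, and $\theta_u=1$ by \eqref{eq:local}. So the sum in \eqref{eq:sum} is a multiple of $w_u$. If it contained a vertex $v$, an edge at $v$ other than $uv$ would have a positive coefficient. Thus the sum is empty and $c'_u=c_u$. If $v\in F$ is a neighbor of the root, then $w'_v=w_v$ gives $c'_v-c_v=(3-\deg v)w_v-2c_v$. Consequently
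\[
w'_o-w_o=\sum_{v\in F,\ v\sim o}\big((3-\deg v)w_v-2c_v\big).
\]
The terms involve disjoint sets of edges, so the sum is not a multiple of $w_v$ for any $v$ appearing in it. But such a $v$ has $\theta_v=-1$ by \eqref{eq:local}, so $w'_o\equiv w_o$ modulo $w_v$ by \eqref{eq:root}. The sum is therefore empty, and $c'_u=c_u$ for all inner $u$.

All edges at $v\in F$ are now inner, so $w_v=w'_v=(\deg v-1)w_v$. Thus $v$ has degree two, and $M$ exchanges its two edge coordinates. If $u\notin F$ has no neighbor in $F$, then $b'_u=b_u$. If it has one, \eqref{eq:sum} makes $b'_u-b_u$ a nonzero combination of inner edge coordinates, which are the same in both graphs up to order. A leaf coordinate is not such a combination, so $u$ has a leaf in both graphs. We conclude that $G'=G$, and by \eqref{eq:sum} that $M$ is the product of the flips at the vertices of $F$.

It remains to show that $\xi=0$. By \eqref{eq:affine} and Lemma~\ref{lem:flip}, $p_t(a+\xi)=p_t(a)$. A periodic rational function of one variable is constant, so $p_t(a+s\xi)=p_t(a)$ for all $s$. For small rational $s$, apply Steps 1 and 2 to the linked pair $A$, $A+s\xi$. As $A$ is generic, \eqref{eq:vertex} and \eqref{eq:edge} force every core form to take an integer value at $s\xi$. Letting $s\to0$ gives $\xi=0$.

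\medskip\noindent\textbf{Step 4. Reduced graphs and the sequence of returns.}

Now let $G$ be reduced, and suppose that $(\tau_1,\tau_2,\dots)$ has the same law in both networks. Then $\tau$ is not almost surely $2$, so both roots have an inner neighbor. We first show that $A_o=A'_o$, using $q_n=\P(\tau_n=2n)$.

If $o$ has a single neighbor $v$, then $q_n=\prod_{i<n}(a_o+1+2i)/(a_v+1+2i)$. Since $A_v\ne A_o$, the numbers $q_1$ and $q_2$ determine $A_o$. This settles the case where both roots have degree one.

Otherwise, say $\deg o\ge2$ in $G$; the argument is symmetric. Along a general line $a+sw$ in $\{a_o+2(n-1)=0\}$, the function $q_n\prod_{i<n}(a_o+2i)$ has leading term $h_o(w)^ns^n$. As in Lemma~\ref{lem:pole}, $h_o\not\equiv0$ on $\{w_o=0\}$. So for $n\ge2$ this hyperplane is polar for $q_n$, but not for $q_1,\dots,q_{n-1}$ or for any $p_t$. For large $n$, a branch maps a piece of it into a hyperplane with the same properties for $G'$. By Lemma~\ref{lem:pole}, this is no $H'_{v,k}$, so it is $\{a'_o+2i=0\}$ for some $i<n$. The root of $G'$ must then have degree at least two, and the same computation in $G'$ gives $i=n-1$. Thus $a_o-a'_o$ vanishes on infinitely many hypersurfaces of $\Gamma$, and $A_o=A'_o$.

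Attach a path of two new edges to the root of each network, and take its far end as the new root. Give the two paths the same weights, chosen so that both enlarged weight vectors are generic; they are then linked. Erasing the steps along the new edges from an excursion leaves a closed path of the old network, with, say, $n$ returns to $o$. By \eqref{eq:path}, the ratio of the probabilities of the excursion and of this closed path depends only on $n$, $A_o$, the new weights and the erased steps. The number of ways to reinsert those steps depends on the closed path only through $n$. Hence the two enlarged networks have the same first return law.

The enlargement of $G$ is admissible, so Step 3 shows that the enlarged networks are equivalent. The isomorphism preserves the attached path. No flip involves this path, because neither new vertex is adjacent to a leaf. So the original networks are equivalent.

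\medskip\noindent\textbf{Step 5. Completing the argument.}

\begin{thm}[Reconstruction from return times]\label{thm:main}
Let $(G,o,A)$ be a network with generic weights, and let $(G',o',A')$ be any network with $|E'|\le|E|$.
\begin{enumerate}
\item[(a)] If $G$ is admissible, then $\tau$ has the same law in both networks if and only if they are equivalent. Moreover, the differentials of the functions $p_t$ at $A$ span a space of dimension $|E|$.
\item[(b)] If $G$ is reduced, then $(\tau_1,\tau_2,\dots)$ has the same law in both networks if and only if they are equivalent.
\end{enumerate}
If $G$ has no leaves, ``equivalent'' means isomorphic as rooted weighted graphs.
\end{thm}

\begin{proof}
The ``if'' parts are Lemma~\ref{lem:flip}. Steps 3 and 4 prove the converses for linked weights, so it suffices to show that equality of laws makes the weights linked. Let $\mathcal P$ be the family of functions $p_t$ in case (a), and of functions $\P(\tau_1=t_1,\dots,\tau_n=t_n)$ in case (b). Let $\rho$ be the rank of their differentials at $A$. The minors are rational functions over $\QQ$ and $A$ is generic, so the rank is at most $\rho$ at every positive weight vector.

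Suppose $\rho<|E|$. Choose $\rho$ members of $\mathcal P$ and $|E|-\rho$ edge weights that together form a real coordinate system $f$ on a small box around $A$. On this box, every member of $\mathcal P$ depends only on the first $\rho$ coordinates. Increase the last coordinate by a small rational number $s$, and call the resulting point $A^s$. By the Jacobian criterion and genericity, the field $\QQ(f(A))=\QQ(f(A^s))$ has transcendence degree $|E|$. It is contained in both $\QQ(A)$ and $\QQ(A^s)$, so $A$ and $A^s$ are linked. They give the same law, so they are equivalent. This cannot hold for infinitely many $s$.

Hence $\rho=|E|$, and the values of $\mathcal P$ at $A$ generate a field of transcendence degree $|E|$. If the laws agree, this field lies in both $\QQ(A)$ and $\QQ(A')$. Since $|E'|\le|E|$, it follows that $A'$ is generic and linked to $A$.
\end{proof}

\begin{rem}[Two generic networks]
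If both networks are generic and admissible, or both generic and reduced in case (b), then no comparison of sizes is needed. Apply the theorem to the one with more edges.
\end{rem}

\begin{rem}[Finitely many probabilities suffice]\label{rem:finite}
Fix an admissible $G$. There are finitely many choices of $G'$ up to isomorphism. Clear denominators in the equations $p_t(a)=p'_t(a')$. By Hilbert's basis theorem, there is a $T=T(G)$ such that, for positive weights, the equations with $t\le T$ imply all the others. By the Tarski--Seidenberg theorem, the set of $A$ for which the ``only if'' part of (a) fails is then semialgebraic over $\QQ$. It contains no generic point, so it lies in the zero set of a single nonzero polynomial with integer coefficients.
\end{rem}

\subsection{Sample complexity}\label{sec:sample}

As in~\cite{da}, assume that all weights lie in a known interval $[\underline a,\overline a]\subset(0,\infty)$. Given $K$ independent copies of $\tau$ and $\delta\in(0,1)$, consider the following estimator.
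\begin{enumerate}
\item Compute the empirical frequencies $\hat p_t$, and set $\eta=\sqrt{2\log(2/\delta)/K}$.
\item Among networks with at most $K$ edges and weights in $[\underline a,\overline a]$ that satisfy $|p_t-\hat p_t|\le\eta$ for all $t\le K$, output one with the fewest edges. If there is none, report failure.
\end{enumerate}

\begin{cor}[Exact recovery of the graph, parametric rate for the weights]
Let $G$ have no leaves, and let $A\in[\underline a,\overline a]^E$ be generic. There is a constant $C=C(G,o,A,\underline a,\overline a)$ such that the following holds for all $\epsilon,\delta\in(0,1)$ and $K\ge C\epsilon^{-2}\log(2/\delta)$. With probability at least $1-\delta$, there is an isomorphism from the output graph to $(G,o)$ under which the output weights satisfy $|\hat A_e/A_e-1|\le\epsilon$ for all $e$.
\end{cor}

\begin{proof}
By~\cite{massart}, the empirical distribution function is uniformly within $\eta/2$ of the true one with probability at least $1-2e^{-K\eta^2/2}=1-\delta$. On this event, if $K\ge|E|$, the true network is a candidate. So the output has at most $|E|$ edges, and its probabilities are within $2\eta$ of $p_t(A)$ for $t\le K$.

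Take $T$ as in Remark~\ref{rem:finite}, and large enough that $(p_t)_{t\le T}$ has injective differential at $A$. The networks with at most $|E|$ edges and weights in $[\underline a,\overline a]$ form finitely many compact boxes. On these, the continuous function $\max_{t\le T}|p'_t(A')-p_t(A)|$ vanishes only at the finitely many isomorphic copies of $(G,o,A)$. Near each copy it is at least a positive constant times the distance to that copy, and elsewhere it is bounded away from zero. The claim follows once $K\ge T$ and $\eta$ is a small enough multiple of $\epsilon$.
\end{proof}

The constant $C$ cannot be bounded by a polynomial in the size of the graph.

\begin{thm}[Lower bound]
For each graph on $n$ vertices without isolated vertices, add a root adjacent to all vertices, and choose any weights in $[1,2]$. An estimator that recovers each of these rooted graphs up to isomorphism, with probability at least $2/3$, needs $K\ge\exp(cn^{2/3})$ copies of $\tau$. Here $c>0$ is absolute and $n$ is large.
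\end{thm}

\begin{proof}
At time $t$, a walk away from the root steps to it with probability at least $1/(2n+t)$. Hence $\P(\tau>T)\le2n/T$.

Given the conductances $W$, we have $\P(\tau=t+2\mid W)=\psi^{\mathsf T}S^t\psi$, where $S_{uv}=W_{uv}/\sqrt{W_uW_v}$ and $\psi_v=W_{ov}/\sqrt{W_oW_v}$ for $u,v\ne o$. The spectral theorem and averaging give $p_{t+2}=\int\lambda^t\,d\nu(\lambda)$ for a positive measure $\nu$ on $[-1,1]$ of mass at most one.

For an integer $L$, cut $[-1,1]$ into $2L+2$ intervals at the points $\pm(1-2^{-i})$, $0\le i\le L$. On each interval let $s\in[-1,1]$ be the affinely rescaled variable. For complex $|s|\le3$ we have $|\lambda|\le1+2^{-L}$. So for $t\le2^L$, Cauchy's estimate bounds the coefficient of $s^i$ in $\lambda^t$ by $e\,3^{-i}$. Record the integrals of $s^i$, $i<2L$, against $\nu$ on each interval, to accuracy $8^{-L}$. There are $2^{O(L^3)}$ possible records. For two networks with the same record, the values of $p_{t+2}$ differ by $O(L8^{-L})$ for every $t\le2^L$. Their laws of $\tau$ are therefore at total variation distance $O(n2^{-L})$.

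The family contains at least $2^{\binom{n-1}2}/n!$ isomorphism classes. If $L$ is a small constant times $n^{2/3}$, two non-isomorphic members share a record. Distinguishing them requires $K=\Omega(2^L/n)$.
\end{proof}

\section{Open Problems and Future Directions}

We have shown that reinforcement makes a generic network identifiable from its return times, and we have described the symmetries that remain. The proof gives no useful bound on $T$ or $C$, and the estimator is an exhaustive search. Two further questions stand out.

\medskip\noindent\textbf{Question 1. Constant weights}

Let all initial weights equal one. Does the law of $(\tau_1,\tau_2,\dots)$ determine a rooted graph without leaves? Our argument separates vertices by their poles. On the line of constant weights, vertices of equal degree have the same poles.

\medskip\noindent\textbf{Question 2. Larger competitors}

Can the hypothesis $|E'|\le|E|$ be removed from Theorem~\ref{thm:main}(b) when $G$ has no leaves? The gluing construction of Section~\ref{sec:obstruct} shows that it cannot be removed from part (a).

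\begin{thebibliography}{99}
\bibitem{bdkv} R.~Basu, A.~Dhar, G.~Kozma and P.~Velusamy. On the first return time of the linearly edge reinforced random walk. arXiv:2612.47168.
\bibitem{bklrt} I.~Benjamini, G.~Kozma, L.~Lov\'asz, D.~Romik and G.~Tardos. Waiting for a bat to fly by (in polynomial time). \emph{Combin. Probab. Comput.} 15 (2006). arXiv:math/0310435.
\bibitem{da} Q.~Ding and V.~Anantharam. On statistical estimation of edge-reinforced random walks. arXiv:2503.06115.
\bibitem{da2} Q.~Ding and V.~Anantharam. An information-theoretic analysis of edge-reinforced random walks. arXiv:2605.21853.
\bibitem{gtt} S.~J.~Gortler, L.~Theran and D.~P.~Thurston. Generic unlabeled global rigidity. \emph{Forum Math. Sigma} 7 (2019).
\bibitem{col} Graph reconstruction from the colours observed along a random walk. Preprint, arXiv:2612.09407.
\bibitem{gs} B.~Gutkin and U.~Smilansky. Can one hear the shape of a graph? \emph{J. Phys. A} 34 (2001).
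\bibitem{kr} M.~S.~Keane and S.~W.~W.~Rolles. Edge-reinforced random walk on finite graphs. In \emph{Infinite Dimensional Stochastic Analysis (Amsterdam, 1999)}, 2000.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990).
\bibitem{mor} F.~Merkl, A.~\"Ory and S.~W.~W.~Rolles. The `magic formula' for linearly edge-reinforced random walks. \emph{Statist. Neerlandica} 62 (2008).
\end{thebibliography}

\end{document}
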